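# Price dynamics on a risk-averse market: the critical risk aversion of a trading mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an informed and an uninformed player, both risk-neutral, trade repeatedly through a natural mechanism, equilibrium prices converge to a continuous martingale of maximal variation (CMMV). De Meyer and Fournier obtained the same dynamics, under an equivalent measure, for one mechanism and a risk-averse uninformed player. They conjectured that this extends to general price-based mechanisms. We show that it extends exactly up to a critical level of absolute risk aversion, which we compute from a family of one-shot zero-sum games. In our setting the asset value has a continuous positive density on $[0,1]$, marginal utility lies between two positive constants, the price is the uninformed player's marginal indifference price, and equilibria are $\varepsilon_n$-Nash with $\varepsilon_n\to0$. Sharpness is proved for mechanisms with limit orders. The critical level is infinite for the mechanism of De Meyer and Fournier, and zero for the bidding mechanism of De Meyer and Moussa Saley. In an explicit family of mechanisms it takes every value in $[0,\infty]$ and is also sharp for exact Nash equilibria.

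## 1. Introduction

A trader who knows more than the market reveals part of that knowledge with every order. De Meyer and Moussa Saley [2003] showed, in a repeated bidding game, that the randomization by which he slows this revelation puts a Brownian motion into the price. De Meyer [2010] then found that the rules of trade do not matter: for every natural mechanism, the equilibrium price converges to a CMMV. Gensbittel [2010] extended this to markets with monotonic derivatives. This independence from the mechanism is the main argument for using CMMVs in option pricing (De Meyer and Dabo [2019]).

Those theorems concern risk-neutral players. Option pricing needs a statement about a risk-averse market under its martingale measure. De Meyer and Fournier [2017] proved such a statement for a game in which the uninformed player posts a price and the informed player buys or sells one unit. They treated a special class of equilibria, called reduced, and made two conjectures. The first is that all equilibria of their game have the same limit. The second is that the same dynamics appear for more general price-based mechanisms. Risk-averse dealers have also been studied in Kyle's model, again for a fixed mechanism, by Çetin and Danilova [2016] and by Back, Cocquemas, Ekren and Lioui [2020].

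The second conjecture asks whether universality itself survives risk aversion. We show that it is false in general, and we determine the exact level of risk aversion up to which it holds.

## 2. The content of this paper

Recall that a CMMV is a martingale of the form $f(B_t,t)$, $t\in[0,1]$, with $B$ a Brownian motion and $f$ increasing in its first argument. Gaussian smoothing makes a nonconstant monotone function strictly monotone. Hence a CMMV whose terminal value is random is also random at every date $t>0$.

The obstacle to universality is *execution risk*. When the uninformed player has to randomize, the quantity traded can be random even given the informed player's action. A risk-neutral player ignores this noise. A risk-averse player suffers from it, so the informed player can threaten to create it. When the threat is effective, it supports many price dynamics.

We attach two numbers to a mechanism $T$. The first, $\rho>0$, measures the value of information. The second, $\theta_T\in[0,1]$, measures how much the informed player would have to be paid to create execution risk. The critical absolute risk aversion is

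$$\lambda_T=\sqrt{\frac8\pi}\;\frac{\theta_T}{\rho\,(1-\theta_T)}\in[0,\infty].\tag{1}$$

An abstract mechanism has no distinguished quote, and its games need not have exact equilibria. We therefore take as price the marginal indifference price of the uninformed player, in the spirit of Davis [1997], and we work with $\varepsilon_n$-equilibria. Theorem 5 shows that the failure of universality also occurs for exact equilibria and for posted prices.

## 3. Description of the model

### 3.1 Mechanisms

A mechanism $T$ consists of Polish action spaces $I,J$ and Borel maps $A,N:I\times J\to\mathbb R$, with $N$ bounded on compact sets. When $(i,j)$ is played, player 1 receives from player 2 a quantity $A(i,j)$ of the risky asset and $N(i,j)$ of the numéraire.

For $\theta\in[0,1]$, let $\Gamma_\theta$ be the one-shot zero-sum game in which player 1 picks $(i,x)\in I\times\mathbb R$, player 2 picks $j$, and player 1 receives $f_\theta(A(i,j),x)+N(i,j)$, where

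$$f_\theta(a,x)=\frac{a^2}2-\frac{1-\theta}2(a-x)^2=\frac{\theta a^2}{2}+(1-\theta)\Big(ax-\frac{x^2}2\Big).$$

Thus $x$ is player 1's forecast of the quantity traded, and forecast errors cost less as $\theta$ grows.

We call $T$ *price-based* if it satisfies the following conditions, which are modelled on the axioms of De Meyer [2010].

**N1.** $A$ is bounded.

**N2.** The group of maps $g_{\alpha,\beta}:p\mapsto\alpha p+\beta$, $\alpha>0$, acts continuously on $I$ and on $J$. For $g=g_{\alpha,\beta}$,
$$A(gi,gj)=A(i,j),\qquad N(gi,gj)=\alpha N(i,j)-\beta A(i,j).$$

**N3.** $\sup_iN(i,j)<\infty$ for every $j$.

**N4.** Each $\Gamma_\theta$ has a finite value $v(\theta)$ in finitely supported mixed strategies, and $v(0)>0$.

Condition N3 says that an action of player 2 bounds what he may have to pay. We say that $T$ *has limit orders* if the same holds for player 1:

**N5.** $\inf_jN(i,j)>-\infty$ for every $i$.

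The function $v$ is nondecreasing. It is continuous because $x$ can be restricted to $[-\|A\|_\infty,\|A\|_\infty]$. We set
$$\rho=\sqrt{2v(0)},\qquad \theta_T=\max\{\theta:v(\theta)=v(0)\},$$
and define $\lambda_T$ by (1).

**Remark (centering).** A mixed strategy of player 1 in $\Gamma_\theta$ may be assumed to satisfy $E[x]=0$. Indeed, let $\bar x=E[x]$, and replace $(i,x)$ by $(g_{1,-(1-\theta)\bar x}\,i,\;x-\bar x)$. By N2 the guaranteed payoff increases by $(1-\theta)\bar x^2/2$.

Here are three examples. Their values are computed in Annex 11.1. The last two have limit orders.

* **Posted price** (De Meyer and Fournier). Here $I=\{-1,1\}$, $J=\mathbb R$, $A=i$ and $N=-ij$. Then $v\equiv1/2$, so $\rho=1$ and $\lambda_T=\infty$.
* **Bidding** (De Meyer and Moussa Saley). Here $I=J=\mathbb R$, $A=\operatorname{sgn}(i-j)$ and $N=-A\max(i,j)$. Then $v(\theta)=1/6+\theta/3$, so $\lambda_T=0$.
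* **Routing**, with parameter $\omega\in[1,2]$. Player 2 chooses a price and one of two venues. Player 1 chooses a threshold. He buys at player 2's price if it does not exceed the threshold, and sells at that price otherwise. He also chooses between a *plain* order, of size 1, and an order *routed* to one venue, of size $\omega$ if player 2 is there and $0$ if not. Then $v(\theta)=\max\{1/2,\ \omega^2(1+\theta)/8\}$. So $\rho=1$, $\theta_T=\min\{1,4/\omega^2-1\}$, and $\lambda_T$ ranges over $[0,\infty]$.

### 3.2 The repeated game

In the game $G_n(\mu)$, the liquidation value $L$ is drawn with law $\mu$ and told to player 1 only. The mechanism is then played $n$ times, and actions are made public after each stage. Let $h_q$ be the history after stage $q$, and $(A_q,N_q)$ the outcome of that stage. Player 1's inventory, payment and final gain are
$$Y_q=\frac1{\sqrt n}\sum_{r\le q}A_r,\qquad C_q=-\frac1{\sqrt n}\sum_{r\le q}N_r,\qquad X=LY_n-C_n.$$
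Player 1 maximizes $E[X]$ and player 2 minimizes $E[H(X)]$. We assume throughout:

**A1.** $\mu$ has a continuous, strictly positive density on $[0,1]$.

**A2.** $H$ is $C^2$, $H''$ is strictly positive and bounded, and $0<\inf H'\le\sup H'<\infty$.

We write $\lambda(H)=\sup H''/H'$ for the maximal absolute risk aversion.

Strategies are Borel and may use private randomization. By perfect recall they can be put in behavioral form. To make all expectations finite, each strategy must take its actions in some compact set, which may depend on the strategy and on $n$.

An *asymptotic equilibrium* is a sequence $(\sigma_n,\tau_n)$ of $\varepsilon_n$-Nash equilibria of $G_n(\mu)$ with $\varepsilon_n\to0$. Let $\mathbb P_n$ be the induced law of $(L,h_n)$, and let $\mathbb Q_n$ have density proportional to $H'(X)$ with respect to $\mathbb P_n$. The *price* after stage $q$ is
$$P^n_q=\frac{E[H'(X)L\mid h_q]}{E[H'(X)\mid h_q]}=E_{\mathbb Q_n}[L\mid h_q].$$
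At this price player 2 is indifferent to an additional infinitesimal trade. For linear $H$ it is the price used by De Meyer [2010]. In the reduced equilibria of De Meyer and Fournier, $\mathbb Q_n$ induces their martingale measure, by their condition (C4). Convergence of the price process means convergence of the finite-dimensional laws of $t\mapsto P^n_{\lfloor nt\rfloor}$.

## 4. Results and structure of the paper

**Theorem 1.** *Let $T$ be a price-based mechanism with limit orders, and let $0<\lambda<\infty$. The following are equivalent.*

1. *For every $\mu$, every $H$ with $\lambda(H)\le\lambda$, and every asymptotic equilibrium, the price process converges under $\mathbb Q_n$ to a CMMV.*
2. *$\lambda\le\lambda_T$.*

To describe the limit, let $Z$ be a standard normal variable, with distribution function $\Phi$. Let $\mathcal C$ be the set of convex functions on $\mathbb R$ with slopes in $[0,1]$, and let $\Psi^\sharp$ denote the Fenchel transform of $\Psi$. By Lemma 6 below, the problem

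$$w^*=\min\Big\{\int H(\Psi^\sharp)\,d\mu\ :\ \Psi\in\mathcal C,\ E\,\Psi(\rho Z)\le0\Big\}\tag{2}$$

has a unique solution $\Psi$. We put $\phi=\Psi^\sharp$, and let $\tilde\mu$ be the probability proportional to $H'(\phi)\mu$. Then $\Psi'(\rho Z)$ has law $\tilde\mu$.

**Theorem 2.** *Let $T$ be price-based and $\lambda(H)\le\lambda_T$. In every asymptotic equilibrium, $E|X-\phi(L)|\to0$, and the price process converges under $\mathbb Q_n$ to the CMMV*
$$\Pi_t=E[\Psi'(\rho B_1)\mid B_t].$$
*Jointly with it, at dates $t<1$, the pair $(Y_{\lfloor nt\rfloor},C_{\lfloor nt\rfloor})$ converges to $(\rho B_t,\ \rho\int_0^t\Pi_s\,dB_s)$. Under $\mathbb P_n$ the same convergences hold, with the Wiener measure reweighted in proportion to $1/H'(\phi(\Pi_1))$.*

For the posted-price mechanism, $\Psi$ solves the differential system $(\mathcal D)$ of De Meyer and Fournier, and $\Pi$ is their limit. Theorem 2 thus contains their first conjecture, for the strategies and the notion of price used here.

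For the converse we need an index of exposure to execution risk. For $b\in C^1_c(\mathbb R)$ put $g_b(z)=(zb(z)-b'(z))/\rho$. Put also $a(z)=(H''/H')(\phi(\Psi'(\rho z)))$ and $\kappa=E\,\Psi''(\rho Z)$. Define

$$\Theta(\mu,H)=\frac1\kappa\,\sup_{b}\ E\Big[\Psi''(\rho Z)\big(2b(Z)-b(Z)^2\big)-\frac{g_b(Z)^2}{a(Z)}\Big]\ \le 1.\tag{3}$$

**Theorem 3.** *Let $T$ be price-based with limit orders.*

*(a) Asymptotic equilibria exist for all $\mu$ and $H$.*

*(b) If $\Theta(\mu,H)>\theta_T$, there are $\delta,d>0$ and $p\in(0,1)$ with the following property. Let $(M_t)_{t\le\delta}$ be any martingale, continuous in probability, with $M_0=0$ and $|M|\le d$. Then there is an asymptotic equilibrium whose price process converges on $[0,\delta)$, under $\mathbb Q_n$, to $p+M$, and in which $P^n_n-L\to0$ in probability.*

**Proposition 4.** *We always have $\Theta(\mu,H)>0$. For every $\lambda>0$,*
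$$\sup\{\Theta(\mu,H):\lambda(H)\le\lambda\}\ \ge\ \frac{\lambda\rho}{\lambda\rho+\sqrt{8/\pi}}.$$

In the bidding mechanism $\theta_T=0$, so Theorem 3(b) applies to every $\mu$ and every $H$. On an initial interval the limit price can stay constant, or jump, however small the risk aversion.

**Theorem 5.** *Let $T$ be a routing mechanism and $\Theta(\mu,H)>\theta_T$. There is $\delta>0$ such that, for all large $n$, $G_n(\mu)$ has an exact Nash equilibrium in which $P^n_q$ and the posted price are deterministic for $q\le\delta n$. In these equilibria $P^n_n-L\to0$ in probability.*

**Proof of Theorem 1.** Theorem 2 gives 2 ⇒ 1. The inequality $\lambda>\lambda_T$ is equivalent to $\lambda\rho/(\lambda\rho+\sqrt{8/\pi})>\theta_T$. In that case Proposition 4 gives $(\mu,H)$ with $\lambda(H)\le\lambda$ and $\Theta(\mu,H)>\theta_T$. Apply Theorem 3(b) with $M=0$. Under $\mathbb Q_n$ the density of $L$ is bounded uniformly in $n$. So every limit point of the price process is deterministic on $[0,\delta)$ and random at date 1, and is not a CMMV. ∎

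With Theorem 5 in place of Theorem 3, the same proof shows that for routing mechanisms Theorem 1 also holds for exact Nash equilibria.

Section 5 solves (2). Section 6 gives each player a strategy that is safe against all strategies of the other. Section 7 proves Theorem 2. Section 8 constructs the threat, and Section 9 uses it to prove Theorems 3 and 5. Some computations, including Proposition 4, are in the annexes.

## 5. A variational problem

The next lemma is a variational form of conditions (C1)–(C4) of De Meyer and Fournier. Transport toward a risk-adjusted law also appears in Back et al. [2020].

**Lemma 6.** *Let $\xi$ be an integrable random variable and $c\in\mathbb R$. There is a unique minimizer of $\int H(\Psi^\sharp)d\mu$ over the $\Psi\in\mathcal C$ with $E\Psi(\xi)\le-c$. With $\phi=\Psi^\sharp$ and $\tilde\mu\propto H'(\phi)\mu$, it satisfies*

$$E\Psi(\xi)=-c,\qquad L\in\partial\Psi(\xi)\ \text{ a.s. when $L\sim\tilde\mu$ is comonotone with $\xi$.}\tag{4}$$

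*Conversely, any $\Psi\in\mathcal C$ with $\Psi^\sharp$ bounded on $[0,1]$ that satisfies (4) is the minimizer. The function $\phi$ is continuous on $[0,1]$, and $\sup|\phi|\le K(E|\xi|+|c|)$ with $K$ depending only on $(\mu,H)$. If $\xi$ has a continuous positive density, then $\Psi'$ is a $C^1$ diffeomorphism from $\mathbb R$ onto $(0,1)$, with inverse $\phi'$.*

**Proof.** Raising $\Psi$ lowers the objective, so we may impose $E\Psi(\xi)=-c$. This subset of $\mathcal C$ is compact for locally uniform convergence. On it $\Psi^\sharp(\ell)\ge\ell E\xi+c$, so the objective is lower semicontinuous by Fatou's lemma. It is finite at $y^+-E\xi^+-c$. Hence a minimizer exists. The feasible functions $\Psi^\sharp$ form a convex set and $H$ is strictly convex, so it is unique.

Let $\Psi_1\in\mathcal C$ have derivative $F_{\tilde\mu}^{-1}\circ F_\xi$ and satisfy $E\Psi_1(\xi)=-c$. For the comonotone coupling, $L\in\partial\Psi_1(\xi)$, so $\int\Psi_1^\sharp d\tilde\mu=E[L\xi]+c$. Differentiating the objective along the segment from $\phi$ to $\Psi_1^\sharp$ gives $\int\phi\,d\tilde\mu\le\int\Psi_1^\sharp d\tilde\mu$. Thus $E[\phi(L)+\Psi(\xi)-L\xi]\le0$. The integrand is nonnegative, so it vanishes, which is (4).

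Conversely, (4) gives $\int\psi\,d\tilde\mu\ge E[L\xi]+c=\int\phi\,d\tilde\mu$ for every feasible transform $\psi$. Optimality follows from the convexity of $H$.

The density of $\tilde\mu$ is bounded below by a constant depending only on $(\mu,H)$, and $\phi'(L)=\xi$ a.s. This bounds $\int_0^1|\phi'|$ by a multiple of $E|\xi|$. Together with $\int\phi\,d\tilde\mu=E[L\xi]+c$, it bounds $\phi$. A bounded, lower semicontinuous convex function on $[0,1]$ is continuous. So $\tilde\mu$ has a continuous positive density, and the last claim follows from $\Psi'=F_{\tilde\mu}^{-1}\circ F_\xi$. ∎

For a probability $m$ on $[0,1]$, its maximal covariance with $Z$ is

$$\operatorname{MC}(m)=E\big[Z\,F_m^{-1}(\Phi(Z))\big]=\int_0^1\mathcal J(F_m(\ell))\,d\ell,\qquad \mathcal J=\Phi'\circ\Phi^{-1}.\tag{5}$$

It is continuous for weak convergence, hence uniformly continuous. For the solution of (2), condition (4) and Gaussian integration by parts give

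$$\int\phi\,d\tilde\mu=\rho\operatorname{MC}(\tilde\mu)=\rho^2\kappa.\tag{6}$$

## 6. What the players can guarantee

For a block of $k\le n$ stages, write $X_k(\ell)=n^{-1/2}\sum_{q\le k}(A_q\ell+N_q)$. The symbol $e_n$ denotes deterministic sequences tending to $0$, independent of $k$ and of the parameters $m$ and $G$ below. The strategies of this section are Borel in these parameters. For fixed $n$ they take their actions in one compact set.

### 6.1 The informed player

The following is a uniform version of the lower bound of De Meyer [2010]. It is proved in Annex 11.2.

**Lemma 7.** *For every $k\le n$ and every law $m$ of $L$ on $[0,1]$, player 1 has a strategy such that, against every strategy of player 2,*
$$E[X_k(L)]\ge\rho\sqrt{k/n}\,\operatorname{MC}(m)-e_n .$$
*This strategy draws, as a function of $L$, one of finitely many fixed sequences of actions.*

### 6.2 The uninformed player

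Write $\mathcal E_\lambda[X]=\lambda^{-1}\log E[e^{\lambda X}]$ and $\mathcal E_0=E$. If $\lambda=\lambda(H)$, then $H$ is a concave increasing function of $e^{\lambda x}$. By Jensen's inequality,

$$E[H(y+X)]\le H(y+\mathcal E_\lambda[X])\qquad\text{for all }y.\tag{7}$$

The constant in (1) comes from the following inequality. For every nondecreasing $\Lambda:\mathbb R\to[0,1]$,

$$\operatorname{Var}\Lambda(Z)\le\sqrt{\pi/8}\;E[Z\Lambda(Z)].\tag{8}$$

Indeed, the left side is convex in $\Lambda$ and the right side is linear, so it suffices to take $\Lambda=1_{(c,\infty)}$. Then (8) reads $1-\mathbb P(|Z|\le|c|)^2\le e^{-c^2/2}$. This holds because the square $[-|c|,|c|]^2$ contains the disc of radius $|c|$.

**Lemma 8.** *Let $\lambda\in[0,\lambda_T]$ be finite. For every $k\le n$ and $G\in\mathcal C$, player 2 has a strategy such that, for every $\ell\in[0,1]$ and every strategy of player 1,*
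$$\mathcal E_\lambda[X_k(\ell)]\le G^\sharp(\ell)+E\,G\big(\rho\sqrt{k/n}\,Z\big)+e_n.$$

The proof uses a potential on vector payoffs, as in Blackwell [1956] and in the dual games of De Meyer [1996]. Here player 2 passes a fraction $\theta_T$ of the execution noise into the price. He bears the rest, and charges its risk premium to the potential.

**Proof.** Let $\theta=\theta_T$, so that $\lambda\rho(1-\theta)\sqrt{\pi/8}\le\theta$. Fix $\varepsilon\in(0,1)$. The $O(\cdot)$ terms depend only on $T$, $\lambda$ and $\varepsilon$.

Let $\tau$ be a finitely supported $\varepsilon^2$-optimal strategy of player 2 in $\Gamma_\theta$. Put $\bar N=\max(N,-K)$. By N3 it is bounded on $I\times\operatorname{supp}\tau$. For $i\in I$, let $\bar a$ and $w$ be the mean and variance of $A(i,\cdot)$ under $\tau$. If $K$ is large enough, then for all $i$

$$\frac{\bar a^2}{2}+\frac{\theta w}2+E_\tau[\bar N]\le\frac{\rho^2}2+\varepsilon^2.\tag{9}$$

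When the truncation is inactive, this is the payoff of $(i,\bar a)$ in $\Gamma_\theta$. When it is active at some point of the finite support, the left side is negative for large $K$.

*The strategy.* Player 2 updates an upper semicontinuous function $R_q$ on $[0,1]$, starting from $R_0=-G^\sharp$. Set
$$G_q(y)=\max_{\ell\in[0,1]}\{y\ell+R_q(\ell)\},\qquad s_q^2=\rho^2\frac{k-q}n+\varepsilon^2,\qquad U_q=E_Z\,G_q(s_qZ).$$
Then $G_q\in\mathcal C$ and $G_0=G$. At stage $q$, let $\Lambda=G_{q-1}'(s_{q-1}Z)$ and
$$\beta=E_Z\Lambda,\qquad \gamma=E_Z[Z\Lambda]/s_{q-1}\in[0,1/\varepsilon],\qquad \alpha=\gamma/\sqrt n+1/n.$$
Player 2 draws $j'\sim\tau$ and plays $g_{\alpha,\beta}j'$. If player 1 plays $i_q$, let $i'=g_{\alpha,\beta}^{-1}i_q$. We evaluate $A,\bar N$ at $(i',j')$ and $\bar a,w$ at $i'$. By N2, type $\ell$ gains at most $((\ell-\beta)A+\alpha\bar N)/\sqrt n$ at this stage. With
$$\hat A=\bar a+\theta(A-\bar a),\qquad \eta=\frac{\lambda(1-\theta)^2w}{2n},$$
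the update is
$$R_q(\ell)=R_{q-1}(\ell)+\frac{(\ell-\beta)\hat A+\alpha\bar N}{\sqrt n}+\eta(\ell-\beta)^2.$$

*The increment of the potential.* Let $\ell_\eta(y)$ maximize $y\ell+R_{q-1}(\ell)+\eta(\ell-\beta)^2$, and let $G^\eta(y)$ be the maximum. The added term is $2\eta$-Lipschitz in $\ell$. Comparing optimality conditions therefore gives
$$G_{q-1}'(y-3\eta)\le\ell_\eta(y)\le G_{q-1}'(y+3\eta)\qquad\text{for a.e. }y.$$
Hence
$$G^\eta(y)\le G_{q-1}(y)+\eta\,(G_{q-1}'(y)-\beta)^2+2\eta\,\big[G_{q-1}'(y+3\eta)-G_{q-1}'(y-3\eta)\big].$$
We integrate this at $y=\hat A/\sqrt n+s_qZ$. All the Gaussian laws involved are within $O(n^{-1/2})$ of the law of $s_{q-1}Z$ in total variation. So the last two terms contribute $\eta\operatorname{Var}\Lambda+O(n^{-3/2})$.

The function $(y,t)\mapsto E\,G_{q-1}(y+\sqrt tZ)$ solves the heat equation. For $t\ge\varepsilon^2$ its derivatives are bounded uniformly over $\mathcal C$. At $(0,s_{q-1}^2)$ its first two derivatives in $y$ are $\beta$ and $\gamma$. The first term therefore contributes
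$$U_{q-1}+\frac{\beta\hat A}{\sqrt n}+\frac{\gamma(\hat A^2-\rho^2)}{2n}+O(n^{-3/2}).$$
Since $G_q(y)=G^\eta(y+\hat A/\sqrt n)+(\alpha\bar N-\beta\hat A)/\sqrt n$, we obtain
$$U_q-U_{q-1}\le D_q+O(n^{-3/2}),\qquad D_q=\frac\gamma n\Big(\frac{\hat A^2}2+\bar N-\frac{\rho^2}2\Big)+\eta\operatorname{Var}\Lambda .$$

By (8), $\lambda(1-\theta)\operatorname{Var}\Lambda\le\theta\gamma s_{q-1}/\rho\le\theta\gamma(1+\varepsilon^2/\rho^2)$. Also $E_\tau[\hat A^2]=\bar a^2+\theta^2w$, and $\theta^2+\theta(1-\theta)=\theta$. So (9) gives $E_\tau[D_q]\le c\,\varepsilon/n$, with $c$ depending only on $T$.

*Conclusion.* Fix $\ell$ with $G^\sharp(\ell)<\infty$, and put
$$\zeta_q=D_q+\frac{(1-\theta)(\ell-\beta)(A-\bar a)}{\sqrt n}-\eta(\ell-\beta)^2.$$
Since $R_k(\ell)\le U_k$, we have
$$X_k(\ell)\le G^\sharp(\ell)+U_0+\sum_q\zeta_q+O(n^{-1/2}).$$
Now $\zeta_q=O(n^{-1/2})$, and the choice of $\eta$ gives
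$$E_\tau[\zeta_q]+\tfrac\lambda2E_\tau[\zeta_q^2]=E_\tau[D_q]+O(n^{-3/2}).$$
So, given the past and $i_q$, we have $\mathcal E_\lambda[\zeta_q]\le c\,\varepsilon/n+O(n^{-3/2})$. Iterating gives $\mathcal E_\lambda[\sum_q\zeta_q]\le c\,\varepsilon+O(n^{-1/2})$. Finally $U_0\le E\,G(\rho\sqrt{k/n}Z)+\varepsilon$. It remains to let $\varepsilon$ tend to $0$ slowly with $n$. ∎

## 7. Convergence of the price process to a CMMV

This section proves Theorem 2. Fix an asymptotic equilibrium. Let $\tilde{\mathbb P}_n$, with expectation $\tilde E$, be the law induced by the same strategies when $L\sim\tilde\mu$. Its density with respect to $\mathbb P_n$ is a fixed continuous positive function of $L$. Convergence to $0$ in $L^1$ therefore means the same under both laws.

### 7.1 The final gain

By Lemma 8 with $G=\Psi$ and by (7), $E[H(X)]\le w^*+o(1)$.

Player 1 can switch to another strategy $\sigma'$ for exactly those types that gain by it. Hence

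$$E\big[(E_{\sigma',\tau_n}[X\mid L]-E[X\mid L])^+\big]\le\varepsilon_n.\tag{10}$$

Take for $\sigma'$ the strategy of Lemma 7 for $\tilde\mu$. With (6), this gives $\tilde E[X-\phi(L)]\ge-o(1)$. Therefore
$$E\big[H(X)-H(\phi(L))-H'(\phi(L))(X-\phi(L))\big]\le o(1).$$
Since $H$ is strictly convex and $\phi$ is bounded, for each $\epsilon>0$ the integrand is at least $c_\epsilon(|X-\phi(L)|-\epsilon)$, with $c_\epsilon>0$. We conclude that

$$E|X-\phi(L)|\to0,\qquad E[H(X)]\to w^*.\tag{11}$$

### 7.2 The posterior at a fixed date

Fix $t<1$. Let $q=\lfloor nt\rfloor$, $k=n-q$, $s_n=\rho\sqrt{k/n}$ and $s=\rho\sqrt{1-t}$. Let $m_n$ be the conditional law of $L$ given $h_q$ under $\tilde{\mathbb P}_n$.

**Lemma 9.** *The sequence $(m_n,Y_q,C_q)$ is tight under $\tilde{\mathbb P}_n$. For every limit in law $(m,Y,C)$, almost surely, $m$ is the law of $\Psi'(Y+sZ)$ with $Y$ held fixed, and $C=E_Z\Psi(Y+sZ)$.*

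**Proof.** *Step 1: continuation values.* Take a finite $1/n$-net of the laws on $[0,1]$ for the Wasserstein distance $W_1$. Collect the finitely many action sequences that Lemma 7 uses for these laws. For each $\ell$, take the largest expected gain that type $\ell$ obtains in the last $k$ stages from one of these sequences, against $\tau_n$ after $h_q$. This function of $\ell$ is convex and $\sqrt n\|A\|_\infty$-Lipschitz.

After adding a deterministic $o(1)$, we get an $h_q$-measurable convex function $r_n$ with $\int r_n\,dm\ge s_n\operatorname{MC}(m)$ for all $m$. Let $G_n(y)=\max_{\ell\in[0,1]}\{y\ell-r_n(\ell)\}$. Taking for $m$ a Dirac mass, and then the law of $G_n'(s_nZ)$, we find

$$r_n\ge0,\qquad E_Z\,G_n(s_nZ)\le0.\tag{12}$$

Put $R_n(\ell)=\ell Y_q-C_q+r_n(\ell)$. Player 1 may switch to the best sequence after stage $q$ whenever this pays. With (11), this gives $E(R_n(L)-\phi(L))^+\to0$. Player 2 may switch to the strategy of Lemma 8 for $G_n$. With (7) and (12), this gives $E[H(R_n(L))]\ge w^*-o(1)$. As $H'$ lies between two positive constants,

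$$E|R_n(L)-\phi(L)|\to0.\tag{13}$$

*Step 2: a first-order condition.* We claim that for every $K>0$,

$$\limsup_n\ \tilde E\big[r_n(L)\wedge K-s_n\operatorname{MC}(m_n)\big]\le0.\tag{14}$$

Fix $K'>0$. Define $F\in\mathcal C$ by $E_ZF(s_nZ)=0$ and by letting $F'(s_nz)$ equal $F_{m_n}^{-1}(\Phi(z))$ for $|z|\le K'$, $0$ for $z<-K'$, and $1$ for $z>K'$. Then $\psi=F^\sharp$ satisfies $0\le\psi\le\rho(K'+1)$. Without the truncation at $\pm K'$ we would have $\int\psi\,dm_n=s_n\operatorname{MC}(m_n)$. The truncation raises $F(y)-F(0)$ by an amount between $0$ and $(|y|-s_nK')^+$. Hence
$$\int\psi\,dm_n\le s_n\operatorname{MC}(m_n)+\rho\,E(|Z|-K')^+ .$$

For $\epsilon\in(0,1)$, the Fenchel transform of $(1-\epsilon)r_n+\epsilon\psi$ is at most $(1-\epsilon)G_n+\epsilon F$. Player 2 can use it in Lemma 8. Since this deviation gains at most $\varepsilon_n$, and $H$ is increasing and Lipschitz, (13) gives
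$$E\,H\big(\phi(L)+\epsilon\,[\psi(L)-r_n(L)\wedge K]\big)\ge w^*-o(1).$$
The bracket is bounded. Expand in $\epsilon$, and let $n\to\infty$, then $\epsilon\to0$, then $K'\to\infty$. This proves (14).

*Step 3: passage to the limit.* By (14), $r_n(L)$ is tight. Since $-r_n(L)\le G_n(0)\le0$, the sequence $G_n$ is tight in $\mathcal C$. By Skorokhod's representation we may assume that, along a subsequence,
$$(m_n,G_n,Y_q,C_q)\to(m,G,Y,C)\quad\text{a.s.},$$
where for the moment $Y,C\in[-\infty,\infty]$. Take $Z$ independent of these variables, and set
$$\Lambda_n=F_{m_n}^{-1}(\Phi(Z)),\qquad \Lambda=F_m^{-1}(\Phi(Z)),\qquad r=G^\sharp.$$
Then $\Lambda_n$ has the same joint law with $(m_n,G_n,Y_q,C_q)$ as $L$ has under $\tilde{\mathbb P}_n$. Moreover $\Lambda_n\to\Lambda$ a.s., and $\Lambda\sim\tilde\mu$. As $r_n=G_n^\sharp$, we have $\liminf r_n(\ell_n)\ge r(\ell)$ whenever $\ell_n\to\ell$.

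Fatou's lemma, (14), Fenchel's inequality and (12) give, for every $K$,
$$E[r(\Lambda)\wedge K]\le\limsup E[r_n(\Lambda_n)\wedge K]\le sE[Z\Lambda]\le E[r(\Lambda)].$$
Let $K\to\infty$. Then $E[r(\Lambda)]=sE[Z\Lambda]$, so Fenchel's inequality and $E_ZG(sZ)\le0$ are almost surely equalities. The same chain, together with $\liminf r_n(\Lambda_n)\ge r(\Lambda)$, gives convergence in probability. Thus

$$sZ\in\partial r(\Lambda),\qquad E_ZG(sZ)=0,\qquad r_n(\Lambda_n)\to r(\Lambda)\ \text{in probability}.\tag{15}$$

*Step 4: $m$ has no atoms.* Let $\mathcal O=(\epsilon,1-\epsilon)$ and $0<h<\epsilon/2$. Type $\ell\pm h$ can imitate type $\ell$ up to stage $q$ and then play its own best sequence. Apply (10) and (11) to this deviation. Since the densities of $\mu$ and $\tilde\mu$ are bounded above and below, we get
$$\tilde E\big[1_{\mathcal O}(L)\,(R_n(L\pm h)-\phi(L\pm h))\big]\le o(1).$$
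Write $\Delta_hr(\ell)=r(\ell+h)+r(\ell-h)-2r(\ell)$, and note that $\Delta_hR_n=\Delta_hr_n\ge0$. Add the two inequalities, and use (13), (15) and Fatou's lemma:
$$E[1_{\mathcal O}(\Lambda)\Delta_hr(\Lambda)]\le\int_{\mathcal O}\Delta_h\phi\,d\tilde\mu=O(h^2).$$
Divide by $h$, and let $h\to0$ and then $\epsilon\to0$. Almost surely, $r$ is finite near $\Lambda$ and differentiable at $\Lambda$. By (15), $sZ=r'(\Lambda)$. So, given $(m,G)$, the variable $\Lambda$ determines $Z$, and $m$ has no atoms.

*Step 5: identification.* By (13), $r_n(\Lambda_n)+\Lambda_nY_q-C_q-\phi(\Lambda_n)\to0$ in probability. Apply this to two independent copies of $Z$. The two values of $\Lambda$ differ a.s., so $Y$ and $C$ are finite, and
$$r(\ell)=\phi(\ell)-\ell Y+C\qquad\text{for $m$-a.e. }\ell.$$
As $m$ has no atoms, $m$-almost every point of the set where this holds is an accumulation point of that set. Hence $sZ=r'(\Lambda)=\phi'(\Lambda)-Y$, that is, $\Lambda=\Psi'(Y+sZ)$. It follows that $G(sZ)=sZ\Lambda-r(\Lambda)=\Psi(Y+sZ)-C$, and (15) gives the value of $C$. ∎

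### 7.3 End of the proof of Theorem 2

Fix $0=t_0<t_1<\dots<t_l<1$. Take a joint limit in law, under $\tilde{\mathbb P}_n$, of $L$ and of the triples of Lemma 9 at these dates. In the limit, $m_{t_i}$ is still the conditional law of $L$ given the triples up to date $t_i$, because this property can be tested with bounded continuous functions.

By Lemma 9, the corresponding conditional law of $U=\phi'(L)$ is $\mathcal N(Y_{t_i},\rho^2(1-t_i))$. The tower property applied to $e^{\mathrm izU}$ gives
$$E\big[e^{\mathrm iz(Y_{t_i}-Y_{t_{i-1}})}\mid Y_{t_0},\dots,Y_{t_{i-1}}\big]=e^{-z^2\rho^2(t_i-t_{i-1})/2}.$$
So $(Y_{t_1},\dots,Y_{t_l},U)$ has the law of $\rho(B_{t_1},\dots,B_{t_l},B_1)$. The mean of $m_t$ is then $\Pi_t$, and $L=\Pi_1$. By Itô's formula, $C_t=E[\Psi(\rho B_1)\mid B_t]=\rho\int_0^t\Pi\,dB$.

For the date 1, observe that for every $t<1$,
$$\limsup_n\tilde E\big(L-\tilde E[L\mid h_n]\big)^2\le E(\Pi_1-\Pi_t)^2 .$$
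The right side tends to $0$ as $t\to1$.

Finally, (11) gives $H'(X)-H'(\phi(L))\to0$ in $L^1$. Therefore $\mathbb Q_n-\tilde{\mathbb P}_n\to0$ in total variation, and $P^n_q-\tilde E[L\mid h_q]\to0$ in $L^1$, uniformly in $q$. This proves the statements under $\mathbb Q_n$. Those under $\mathbb P_n$ follow because $d\mathbb P_n/d\tilde{\mathbb P}_n$ is proportional to $1/H'(\phi(L))$. ∎

## 8. Execution risk as a threat

Lemma 7 lets player 1 hold player 2 to a loss of about $w^*$. When $\Theta>\theta_T$ he can impose strictly more.

**Lemma 10.** *Let $T$ be price-based and $\Theta(\mu,H)>\theta_T$. There is $\eta>0$ such that the following holds for all large $n$. If $(1-\eta)n\le k\le n$, and $L$ has a law $\mu'$ on $[0,1]$ within $\eta$ of $\mu$ in total variation, then player 1 has a $k$-stage strategy, Borel in $\mu'$, such that*
$$E\,H(X_k(L)-\eta)\ge w^*+\eta$$
*against every strategy of player 2.*

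**Proof.** We first treat $k=n$ and $\mu'=\mu$.

*Step 1: parameters.* Choose $\theta\in(\theta_T,\Theta)$ and $v'\in(\rho^2/2,v(\theta))$. Let $\pi$ be a finitely supported law of $(i,x)$, with $E_\pi[x]=0$, that guarantees $v'$ in $\Gamma_\theta$.

Write $\langle b\rangle=E[\Psi''(\rho Z)b(Z)]$. By (3) there is $b_1\in C^1_c$ with
$$c_1:=2\langle b_1\rangle-\langle b_1^2\rangle-E[g_{b_1}(Z)^2/a(Z)]-\theta\kappa>0.$$
Choose $b_0\in C_c^1$ with values in $[0,1]$, equal to 1 on the support of $b_1$, and such that $\kappa_0=\langle b_0\rangle$ satisfies
$$c_0:=\kappa_0v'-\kappa\rho^2/2>0.$$
Through $\ell=\Psi'(\rho z)$, we regard $g_0=g_{b_0}$, $g_1=g_{b_1}$ and $a$ as functions of $\ell$. The functions $g_0$ and $g_1$ are bounded and have mean zero under $\tilde\mu$.

Let $b=Sb_0+Db_1$ with $S,D$ small, and let $m=(1+Sg_0+Dg_1)\tilde\mu$. Since $(b\Phi')'=-\rho g_b\Phi'$, we have
$$F_m(\Psi'(\rho z))=\Phi(z)-b(z)\Phi'(z)/\rho .$$
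Integration by parts gives
$$\int\ell\,dm=\Pi_0+\langle b\rangle,\qquad \int\phi\,d(m-\tilde\mu)=\rho\,E[Z\,b(Z)\Psi''(\rho Z)].$$
Expand (5), using $\mathcal J'=-\Phi^{-1}$ and $\mathcal J''=-1/\mathcal J$. The first-order term of $\rho\operatorname{MC}(m)$ is the last expression above. So by (6),

$$\rho\operatorname{MC}(m)-\int\phi\,dm=-\tfrac12\langle b^2\rangle+o(S^2+D^2).\tag{16}$$

*Step 2: the first phase.* Player 1 draws pairs $(i'_q,x_q)$, and keeps track of $S_q=n^{-1/2}\sum_{r\le q}x_r$ and $D_q=Y_q-S_q$. When the current values are $S$ and $D$, he draws $(i',x)$ with probability
$$\pi(i',x)\,\frac{1+(S+x/\sqrt n)\,g_0(L)}{1+S\,g_0(L)}$$
and plays $g_{\alpha,\beta}i'$, where $\alpha=\kappa_0/\sqrt n$ and $\beta=\Pi_0+\kappa_0(S+\theta D)$. The phase ends at the first $q$ with $S_q^2+D_q^2+q/n\ge\epsilon$, for a small $\epsilon>0$.

Let $\mathcal G_q$ be generated by $h_q$ and the draws up to stage $q$. Let $\tilde E$ refer to the prior $\tilde\mu$. Under this prior, induction shows that $L$ has law $(1+S_qg_0)\tilde\mu$ given $\mathcal G_q$. It also shows that the next draw has law $\pi$, independently of $\mathcal G_q$ and of player 2's next move.

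Put $F_q=\Pi_0Y_q+\kappa_0f_\theta(Y_q,S_q)-C_q$. Let $j$ be player 2's move and $j'=g_{\alpha,\beta}^{-1}j$. Since $f_\theta$ is quadratic, N2 shows that the increment of $F$ is exactly
$$\frac{\kappa_0(1-\theta)Dx}{\sqrt n}+\frac{\kappa_0}n\big[f_\theta(A(i',j'),x)+N(i',j')\big].$$
Its conditional mean is at least $\kappa_0v'/n$.

From now on, $S,D,Y,C,F,\mathcal G$ and $t=q/n$ denote the values at the end of the phase. Optional stopping gives

$$\tilde E[F]\ge\kappa_0v'\,\tilde E[t],\qquad \tilde E[S^2]=E_\pi[x^2]\,\tilde E[t].\tag{17}$$

For large $n$ we also have $\epsilon\le S^2+D^2+t\le2\epsilon$.

*Step 3: the second phase.* Player 1 now uses the strategy of Lemma 7 for $m=(1+Sg_0+Dg_1)\tilde\mu$. The density of $m$ with respect to the current posterior $(1+Sg_0)\tilde\mu$ is
$$\chi=1+\frac{Dg_1(L)}{1+Sg_0(L)}.$$
Since $H''>0$ and $\phi$ is bounded, minimizing $H(x)-\chi H'(\phi(L))x$ over $x$ gives
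$$H(X)-H(\phi(L))\ge H'(\phi(L))\Big[\chi\,(X-\phi(L))-\frac{(\chi-1)^2}{2a(L)}-o(\epsilon)\Big].$$
Here and below, $o(\epsilon)$ is uniform in the play and in large $n$. By Lemma 7,
$$\tilde E[\chi(X-\phi(L))\mid\mathcal G]\ge Y\!\int\ell\,dm-C+\rho\sqrt{1-t}\operatorname{MC}(m)-\int\phi\,dm-e_n.$$

We insert (6) and (16), together with
$$Y=S+D,\qquad \langle b^2\rangle\le\kappa_0S^2+2\langle b_1\rangle SD+\langle b_1^2\rangle D^2,\qquad f_\theta(Y,S)=\frac{S^2}2+SD+\frac{\theta D^2}2 .$$
The right side is then at least
$$F+\big(2\langle b_1\rangle-\langle b_1^2\rangle-\theta\kappa_0\big)\frac{D^2}2-\frac{\rho^2\kappa}2\,t-o(\epsilon)-e_n.$$
Moreover $\tilde E[(\chi-1)^2/a(L)\mid\mathcal G]=D^2\int(g_1^2/a)\,d\tilde\mu+o(\epsilon)$, and $\kappa_0\le\kappa$. With (17) we obtain

$$\frac{E[H(X)]-w^*}{\int H'(\phi)\,d\mu}\ \ge\ c_0\,\tilde E[t]+\frac{c_1}2\,\tilde E[D^2]-o(\epsilon)-e_n.\tag{18}$$

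By (17) and the stopping rule, $(1+E_\pi[x^2])\tilde E[t]+\tilde E[D^2]\ge\epsilon$. So we can fix $\epsilon$ small enough that the right side of (18) exceeds a positive constant for all large $n$.

*Step 4: nearby games.* For general $\mu'$ and $k$, replace $\tilde\mu$ by $\tilde\mu'\propto H'(\phi)\mu'$, and subtract from $g_0$ and $g_1$ their means under $\tilde\mu'$. Keep $\alpha$, $\beta$, $F$ and the stopping rule, so that (17) is unchanged. The measure $m$ moves by $O(\eta)$ in total variation, and the remaining fraction of time by at most $\eta$. Apart from $C$, the terms of Step 3 are $\operatorname{MC}(m)$ and integrals of bounded functions, with bounded coefficients. The lower bound thus changes by an amount that tends to $0$ with $\eta$. As $H$ is Lipschitz, the lemma follows for small $\eta$. ∎

## 9. Equilibria with other price dynamics

### 9.1 Proof of Theorem 3

The players follow a plan of signals and transfers, and a visible deviation is punished. This scheme is classical in non-zero-sum games with incomplete information (Aumann and Maschler [1995], Hart [1985]). We take $\delta=0$ for part (a), and $\delta>0$ small for part (b).

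*Transfers and signals.* The function $A$ takes both signs. If $A\ge0$, then playing $g_{\alpha,\beta}j$ with $\beta=\|A\|_\infty$ and $\alpha\to0$ would give $v(0)\le0$, by N2 and N3. The case $A\le0$ is symmetric. By N2 there are therefore four action pairs with outcomes $(a_+,\pm1)$ and $(a_-,\pm1)$, where $a_-<0<a_+$.

At each stage one of these pairs moves both coordinates of $(Y,C)$ toward any given target. So $(Y,C)$ can follow, within $O(n^{-1/2})$, a public target that moves by a small multiple of $n^{-1/2}$ per stage.

The set $I$ has at least two points, since otherwise N2 and N5 would force $A=0$. Player 1 can thus send one bit per stage while player 2 plays a fixed action.

*The limit model.* Let $e=\pm1$ be a fair sign independent of $B$, and set
$$y_t=e\delta+\rho(B_t-B_\delta),\qquad t\ge\delta .$$
Put $c=(1+\rho)\delta$, so that $W_1(y_1,\rho Z)\le c$. Apply Lemma 6 to $\xi=y_1$ and $c$, and call the result $(\Psi_\delta,\phi_\delta,\tilde\mu_\delta)$. The functions $\phi_\delta$ are uniformly bounded. Since $\Psi-2c$ is feasible,

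$$\int H(\phi_\delta)\,d\mu\le w^*+O(\delta).\tag{19}$$

Let $u(t,y)=E\Psi_\delta(y+\rho\sqrt{1-t}Z)$. It is 1-Lipschitz in $y$, and nonincreasing and uniformly continuous in $t$. It satisfies $u(0,0)\le0$ and $u(\delta,0)=O(\delta)$.

For $\delta>0$, define $p$ and $d>0$ by $p\pm d=\partial_yu(\delta,\pm\delta)$. Given $M$, realize $(M,e)$ independently of $B$, under a probability $\tilde{\mathbb P}$, with
$$\tilde{\mathbb P}(e=1\mid M)=\tfrac12+\frac{M_\delta}{2d}.$$
Put $L=\Psi_\delta'(y_1)$, which has law $\tilde\mu_\delta$. For $t<\delta$, let $\mathcal G_t$ be generated by $M$ up to date $t$. For $t\ge\delta$, let it be generated by $M$, $e$, and $y$ up to date $t$. Then $\tilde E[L\mid\mathcal G_t]=p+M_t$ for $t<\delta$.

Let $\mathbb P$ have density proportional to $1/H'(\phi_\delta(L))$ with respect to $\tilde{\mathbb P}$. Under $\mathbb P$, $L$ has law $\mu$. After learning $L$, player 1 privately draws $(M,e,y)$ from its conditional law given $L$.

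*The plan.* Let $K=\lfloor n^{1/5}\rfloor$. Cut $[\delta,1]$ into $K$ equal parts, and likewise $[0,\delta]$ if $\delta>0$. The left endpoints $t_l$ divide the $n$ stages into blocks.

At the start of block $l$, player 1 announces $M_{t_l}$ if $t_l<\delta$, and $y_{t_l}$ otherwise. He rounds it to the nearest point $\hat y_l$ of $K^{-1}\mathbb Z\cap[-K,K]$. This takes $O(\log n)$ stages, and every word is read as some point of the grid.

Before date $\delta$ the target is $(0,0)$. In a block with $t_l\ge\delta$, the target first moves vertically to the graph of $u(t_l,\cdot)$. It then moves along this graph to the abscissa $\hat y_l$, and stays there. This takes $O(K\sqrt n)=o(n/K)$ stages. Whatever the announcements, we have uniformly

$$C_q\ge u(q/n,Y_q)-o(1)\qquad\text{for all }q\le n.\tag{20}$$

With truthful announcements, $(Y_n,C_n)\to(y_1,\Psi_\delta(y_1))$ in $L^1$. Hence $X\to\phi_\delta(L)$ in $L^1$.

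*Deviations of player 1.* If he only changes his announcements, (20) gives $X\le LY_n-\Psi_\delta(Y_n)+o(1)\le\phi_\delta(L)+o(1)$. Suppose he first leaves the prescribed actions at stage $q$. By N1 and N3, (20) still holds at that stage. Player 2 then uses Lemma 8 with $\lambda=0$ and $G=\Psi_\delta(Y_q+\cdot)$. The expected gain of type $\ell$ is at most
$$\phi_\delta(\ell)+u(q/n,Y_q)-C_q+e_n\le\phi_\delta(\ell)+o(1).$$

*Deviations of player 2.* Suppose he first deviates at a stage $q$ of block $l$. This event and $h_q$ depend only on $\mathcal G_{t_l}$ and on his own randomization, so we condition on these. By N1 and N5, stage $q$ moves $Y$ by $O(n^{-1/2})$ and raises $C$ by at most $O(n^{-1/2})$.

Assume first that $\delta>0$ and $t_l\le\delta$. Under $\mathbb P$, the law $\mu'$ of $L$ given $\mathcal G_{t_l}$ is a mixture of its laws given $e=1$ and $e=-1$. The Gaussian laws $\mathcal N(\pm\delta,\rho^2(1-\delta))$ are $O(\delta)$ apart in total variation, so $\mu'$ is within $O(\delta)$ of $\mu$. Also $LY_q-C_q\ge-O(\delta)-o(1)$, and at least $(1-2\delta)n$ stages remain. For small $\delta$, player 1 can apply Lemma 10. The conditional loss of player 2 is then at least $w^*+\eta$. By (19) this exceeds $\int H(\phi_\delta)\,d\mu'$ if $\delta$ is small enough. The choice of $\delta$ does not depend on $M$.

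In all other cases, let $y=y_{t_l}$. Under $\tilde{\mathbb P}$, the law $m$ of $L$ given $\mathcal G_{t_l}$ is that of $\Psi_\delta'(y+\rho\sqrt{1-t_l}Z)$. Player 1 applies Lemma 7 to $m$. Fenchel's equality gives
$$\rho\sqrt{1-t_l}\operatorname{MC}(m)=\int(\phi_\delta(\ell)-\ell y)\,dm+u(t_l,y).$$
We also have $C_q\le u(t_l,Y_q)+o(1)$. So the conditional mean of $X-\phi_\delta(L)$ under $\tilde{\mathbb P}$ is at least $-2|Y_q-y|-o(1)$.

Up to $o(1)$, $Y_q$ lies between $\hat y_{l-1}$ and $\hat y_l$, with $\hat y_{-1}=0$ when $\delta=0$. By the continuity of Brownian paths, $|Y_q-y|$ is bounded by a variable that does not depend on $q$ or on the deviation, and that tends to $0$ in $L^1$.

We now use $H(X)\ge H(\phi_\delta(L))+H'(\phi_\delta(L))(X-\phi_\delta(L))$, and sum over the stages of first deviation and the event of no deviation. Every strategy of player 2 yields a loss of at least $\int H(\phi_\delta)\,d\mu-o(1)$. The plan is therefore an asymptotic equilibrium. For $\delta=0$, Lemma 10 was not used, which proves (a).

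*The price.* As in Section 7.3, $\mathbb Q_n$ is close in total variation to the law of the play under $\tilde{\mathbb P}$, and $P^n_q-\tilde E[L\mid h_q]\to0$ in $L^1$. Let $t<\delta$, and let stage $q=\lfloor nt\rfloor$ be in block $l$. Then $h_q$ is $\mathcal G_{t_l}$-measurable, so
$$\tilde E[L\mid h_q]=p+\tilde E[M_{t_l}\mid h_q].$$
Both $M_{t_l}$ and the last completed announcement tend to $M_t$ in $L^1$. Hence $P^n_q\to p+M_t$. Finally, the last announcement tends to $y_1$, so $P_n^n-L\to0$. ∎

### 9.2 Proof of Theorem 5

Let $\xi_k=n^{-1/2}(u_1+\dots+u_k)$, where the $u_r$ are independent fair signs. For $G\in\mathcal C$, binomial replication gives prices $p_r(u_1,\dots,u_{r-1})\in[0,1]$ such that
$$G(\xi_k)-E\,G(\xi_k)=n^{-1/2}\sum_{r\le k}u_rp_r .$$
We call them the *prices of $G$*. They are the prices posted in the equilibria of De Meyer and Fournier.

Fix a small $\delta>0$. Put $q_0=2\lceil\delta n/2\rceil$, $k=n-q_0$ and $c=2\delta$. Let $(\Psi_n,\phi_n,\tilde\mu_n)$ be given by Lemma 6 for $\xi_k$ and $c$. By the central limit theorem, $W_1(\xi_k,Z)$ and $\max_{q\le q_0}W_1(\xi_k,\xi_{n-q})$ are at most $\delta+o(1)$. Comparing with a vertical translate of $\Psi$, we get

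$$\int H(\phi_n)\,d\mu\le w^*+O(\delta)+o(1).\tag{21}$$

*The play.* Player 2 always chooses his venue uniformly, and player 1 sends plain orders.

In the first $q_0$ stages, player 1 alternates the thresholds $2$ and $-2$. Player 2 posts the price $0$, except at stage $q_0$, where he posts $c\sqrt n$. So player 1 alternately buys and sells, and ends this phase with no inventory and with cash $c$.

Player 1 then draws $(u_1,\dots,u_k)$ given $L$, in such a way that under the prior $\tilde\mu_n$ the signs are independent and fair, and $L$ is comonotone with $\xi_k$. He submits the thresholds $2u_r$ whatever player 2 does in this phase. Player 2 posts the prices of $\Psi_n$. By (4), $X=L\xi_k-\Psi_n(\xi_k)=\phi_n(L)$.

*Deviations of player 1.* Player 2 converts each order into a sign $\hat u_q$. For a plain order, $\hat u_q$ is the direction of trade. For a routed order, he draws $\hat u_q$ privately, with mean $\omega/2$ times the direction. He bases his prices on these signs. The expected gain of each type is then the same as if $\hat u_q$ had been traded at each stage.

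If the first $q_0$ signs are as prescribed, this fictitious gain is at most $\phi_n(\ell)$ for type $\ell$. Suppose the first wrong sign occurs at stage $q\le q_0$. The fictitious inventory $y$ then satisfies $|y|\le2/\sqrt n$, and no fictitious cash has been received. In the remaining $n-q$ stages player 2 posts the prices of $\Psi_n(y+\cdot)$. The fictitious gain is at most
$$\phi_n(\ell)+E\Psi_n(y+\xi_{n-q})\le\phi_n(\ell)-c+\delta+o(1)<\phi_n(\ell).$$

*Deviations of player 2.* The venue has no effect on plain orders. If player 2 posts a wrong price at a stage $q\le q_0$, then $LY_q-C_q\ge-4/\sqrt n$, and nothing about $L$ has been revealed. Player 1 switches to the strategy of Lemma 10. The resulting loss is at least $w^*+\eta$, which exceeds (21) for small $\delta$ and large $n$.

In the second phase, a price $j\in(-2,2]$ gives player 1 the unnormalized stage gain $u_r(L-j)$. Any other price gives him at least $1\ge u_rL$. Under the prior $\tilde\mu_n$, the sign $u_r$ is centered and independent of that price. Hence
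$$\tilde E[X]\ge c+\tilde E[L\xi_k]=\int\phi_n\,d\tilde\mu_n .$$
By convexity, $E[H(X)]\ge\int H(\phi_n)\,d\mu$.

The profile is therefore an exact Nash equilibrium. On its path, $h_{q_0}$ is independent of $(L,X)$, so $P^n_q$ is deterministic for $q\le q_0$. The final history reveals $\xi_k$, which confines $L$ to an interval of $\tilde\mu_n$-measure $O(k^{-1/2})$. The densities of the $\tilde\mu_n$ are uniformly bounded below, so $P^n_n-L\to0$. ∎

## 10. Conclusion

With risk-neutral players, the limit price does not depend on the mechanism. With a risk-averse uninformed player, two features of the mechanism matter. The constant $\rho$ enters the limit law through (2). The constant $\theta_T$ decides, through (1), up to what risk aversion equilibrium forces that law for every prior.

Three limits of these results should be noted. First, outside the routing family the counterexamples are $\varepsilon_n$-equilibria, and we have not determined the behavior of exact equilibria of the bidding game. Second, we use Nash equilibrium, as De Meyer and Fournier do, and we do not claim that the punishments are sequentially rational. Third, the threshold is sharp for the statement that covers all priors. A fixed pair $(\mu,H)$ with $\lambda(H)>\lambda_T$ and $\Theta(\mu,H)\le\theta_T$ is not classified here.

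## 11. Annexes

### 11.1 The three examples

In each example the group acts on prices, bids and thresholds, and fixes the other coordinates. Conditions N1–N3 are immediate, and so is N5 for bidding and routing.

*Posted price.* The price $0$ concedes at most $1/2$. A fair sign $i$ with $x=i$ guarantees $1/2$.

*Routing.* The price $0$ with a uniform venue concedes at most $1/2$ to a plain order and $\omega^2(1+\theta)/8$ to a routed one. Conversely, let $u$ be a fair sign, and let player 1 use the threshold $Ku$. He sends either a plain order with $x=u$, or an order routed to a uniform venue with $x=\omega u/2$. Against prices in $(-K,K]$ these two strategies give exactly the two amounts above. Against other prices $E[N]\ge K/2$, which gives more when $K$ is large.

*Bidding.* Let $x$ be uniform on $[-1,1]$ and $i=(2x-1)/3$. Against $j=(2y-1)/3$ with $|y|\le1$, a direct computation gives
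$$E[A]=-y,\qquad E[Ax]=\frac{1-y^2}2,\qquad E[N]=\frac{y^2}2-\frac16 .$$
For $|y|>1$ we have $E[Ax]=0$ and $E[N]\ge1/3$. So $E[Ax-x^2/2+N]\ge1/6$ for every $j$.

The mechanism is antisymmetric. If player 2 uses the same law of bids, the same formulas therefore give $(E[A])^2/2+E[N]\le1/6$ for every $i$.

Since $A^2=1$ except at ties, multiplying these bids by $1-\theta$ yields the value $\theta/2+(1-\theta)/6$. For $\theta=1$, use a positive factor tending to $0$. Replacing the uniform law by a fine uniform grid changes each guarantee by an arbitrarily small amount. This proves N4.

### 11.2 Proof of Lemma 7

Fix $\varepsilon\in(0,\rho)$. Take a centered, finitely supported strategy that guarantees $(\rho-\varepsilon)^2/2$ in $\Gamma_0$, and let $s^2=E[x^2]$. For all $j$,
$$E[Ax+N]\ge\frac{(\rho-\varepsilon)^2+s^2}2\ge s(\rho-\varepsilon).$$
We have $s>0$, since otherwise rescaling by N2 would give $v(0)=\infty$. Apply $g_{1/s,0}$ and put $z=x/s$. We obtain a finitely supported law of $(i,z)$ with $E[z]=0$, $E[z^2]=1$ and $E[Az+N]\ge\rho-\varepsilon$ for all $j$. By N2, playing $g_{\alpha,\beta}i$ then guarantees

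$$E[A(\beta+\alpha z)+N]\ge\alpha(\rho-\varepsilon).\tag{22}$$

Let $(i_q,z_q)_{q\le k}$ be independent with this law, and let $S_q=k^{-1/2}\sum_{r\le q}z_r$. Put $U=S_k+\varepsilon Z$, with $Z$ independent, and let $F$ be the distribution function of $U$. Then $L=F_m^{-1}(F(U))$ has law $m$. Player 1 realizes this joint law as follows. He draws $V$ uniformly on $[F_m(L-),F_m(L)]$, and then draws the pairs from their law given $F(U)=V$.

We have $E[L\mid(i_r,z_r)_{r\le q}]=\Gamma_q(S_q)$, where $\Gamma_q$ is nondecreasing and its first two derivatives are bounded in terms of $\varepsilon$ only. At stage $q$, player 1 plays $g_{\alpha_q,\beta_q}i_q$, where
$$\beta_q=\Gamma_q(S_{q-1}),\qquad \alpha_q=\Gamma_q'(S_{q-1})/\sqrt k+1/k .$$
Then $\Gamma_q(S_q)=\beta_q+\alpha_qz_q+O(1/k)$, with constants depending only on $T$ and $\varepsilon$. The pair $(i_q,z_q)$ is independent of the past and of player 2's move at stage $q$. By (22),
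$$E[A_qL+N_q]\ge(\rho-\varepsilon)E[\alpha_q]-O(1/k)\ge(\rho-\varepsilon)E[z_qL]-O(1/k).$$
Summing over $q$ gives $E[X_k(L)]\ge(\rho-\varepsilon)\sqrt{k/n}\,E[S_kL]-O(n^{-1/2})$.

Let $Z'=\Phi^{-1}(F(U))$. Then $E[Z'L]=\operatorname{MC}(m)$, and
$$E|S_k-Z'|\le\varepsilon+W_1(U,Z)\le2\varepsilon+W_1(S_k,Z).$$
By the central limit theorem, $\max_{k\le n}\sqrt{k/n}\,W_1(S_k,Z)\to0$. Letting $\varepsilon$ tend to $0$ slowly with $n$ completes the proof. ∎

### 11.3 Proof of Proposition 4

Take for $b$ a small positive multiple of a nonzero, nonnegative function in $C_c^1$. The linear term in (3) then dominates, so $\Theta>0$.

For the second claim, choose laws $\tilde\mu_k$ with continuous positive densities on $[0,1]$ that converge weakly to $(\delta_0+\delta_1)/2$. Define $\Psi_k$ by $\Psi_k'(\rho z)=F_{\tilde\mu_k}^{-1}(\Phi(z))$ and $E\Psi_k(\rho Z)=0$. As in Lemma 6, $\phi_k=\Psi_k^\sharp$ is continuous on $[0,1]$.

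Let $H_k''/H_k'$ be a continuous integrable function with values in $(0,\lambda]$, equal to $\lambda$ on the range of $\phi_k$. Let $\mu_k\propto\tilde\mu_k/H_k'(\phi_k)$. Then A1 and A2 hold, and by Lemma 6, $\Psi_k$ solves (2) for $(\mu_k,H_k)$.

The probabilities $\Psi_k''(y)\,dy$ converge weakly to $\delta_0$. Hence $E[\Psi_k''(\rho Z)h(Z)]\to h(0)\Phi'(0)/\rho$ for every bounded continuous $h$. For each $b\in C^1_c$ we get
$$\liminf_k\Theta(\mu_k,H_k)\ge2b(0)-b(0)^2-\frac{\rho\,E[g_b(Z)^2]}{\lambda\,\Phi'(0)}.$$

Every odd continuous $g$ with compact support equals $g_b$ for $b(z)=\rho\,\Phi'(z)^{-1}\int_z^\infty g\,\Phi'$. Fix $\beta>0$, and let $g$ tend to $(2\beta\Phi'(0)/\rho)\operatorname{sgn}$ in $L^2$ of the Gaussian law. Then $b(0)\to\beta$, and the lower bound tends to
$$2\beta-\beta^2\Big(1+\frac{4\Phi'(0)}{\lambda\rho}\Big).$$
Since $4\Phi'(0)=\sqrt{8/\pi}$, the maximum over $\beta$ is $\lambda\rho/(\lambda\rho+\sqrt{8/\pi})$. ∎
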